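# Choosing the Sample with Lowest Loss lets Outliers push SGD Uphill

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-$k$ Loss SGD (MKL-SGD) draws $k$ samples and follows the gradient of the one with the smallest loss. Its expected update descends a surrogate loss. From a good initialization, the expected dynamics therefore withstand a $1/(2k)$ fraction of outliers, whatever the condition number $\kappa=L/\mu$. We show that the algorithm itself does not. With a constant step size $\eta$, an $\widetilde O(1/(k\sqrt\kappa))$ fraction of smooth convex outliers can turn the sampling noise into steady uphill motion. The error then grows by any prescribed constant factor within $(\eta^2\mu L)^{-1-o(1)}$ iterations. Both the fraction and the time are optimal up to lower-order factors. In the noisy setting, a single data set drives the algorithm away from the true optimum itself, for every step size between $\kappa^{-100}/L$ and $1/L$.

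## 1 Introduction

Suppose we are given convex losses $f_1,\dots,f_n$, of which an unknown fraction $\epsilon$ are outliers, and we want the minimizer $w^*$ of the sum of the clean ones. Shah, Wu and Sanghavi [1] proposed the following method.

> **Algorithm 1 (MKL-SGD).** Start at $w_0$. For $t=0,1,\dots$:
> 1. Draw $k$ indices independently and uniformly from $[n]$.
> 2. Let $i_t$ be the draw with the smallest loss at $w_t$, breaking ties uniformly.
> 3. Set $w_{t+1}=w_t-\eta\nabla f_{i_t}(w_t)$.

Their analysis centers on the stationary points of the non-convex surrogate
$$\widetilde F(w)=\mathbb E\min\{f_{j_1}(w),\dots,f_{j_k}(w)\},$$
where $j_1,\dots,j_k$ are the draws. Their guarantees weaken as the condition number grows: the scalar condition asks, roughly, that $k\epsilon<\kappa^{-3/2}$. They ask whether better initialization extends the worst-case guarantees to more problems. They also leave the worst case of the noisy setting open.

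The surrogate suggests that initialization should help a great deal. If $k\epsilon\le 1/2$, then $\widetilde F$ is large at every point far from $w^*$, so a descent method that starts with a small value stays close. We show that this reasoning fails for Algorithm 1, because *the selection rule lets convex outliers build a motor that runs on sampling noise.*

**Our Contributions**

- In the noiseless setting, we construct outliers with $k\epsilon=\widetilde O(\kappa^{-1/2})$ that carry MKL-SGD away from a warm start, although the expected dynamics never move away (Theorem 2).
- We show that, up to lower-order factors, the construction cannot use fewer outliers or act faster (Theorem 1).
- In the noisy setting, we start at $w^*$ itself, and one data set defeats a whole range of step sizes (Theorem 3).
- We extend both constructions to quantile-based loss filtering (Corollary 1).

## 2 Related Work

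**Loss-based sample selection.** Selecting small losses also underlies iterative trimming [2] and quantile Kaczmarz methods [3]. The closest later work is by Haddock, Ma and Rebrova [4], who choose uniformly among the lowest $qk$ of $k$ losses. For clean losses of curvature $\mu$, their linear convergence theorem needs the outliers' share of the accepted set to be $O(\kappa^{-1/2})$. They also treat warm starts under loss separation. Our results show that closeness to $w^*$ cannot replace such a separation assumption.

**Lower bounds.** Cai, Chen, Ma and Wu [5] show that quantile Kaczmarz fails with small subsamples, because a rare draw lets one very large corrupted step through. In our construction all steps are small, and batches made entirely of outliers enter only as error terms.

**Motion induced by noise.** On a fixed smooth landscape, SGD needs time exponential in $1/\eta$ to cross a barrier [6]. With large steps and non-convex losses it can converge to a local maximum [7]. Along a manifold of minimizers it drifts at speed of order $\eta^2$ [8, 9], and Li, Wang and Arora [9] give a "$k$-phase motor" that circulates along such a manifold. We need motion against the gradient, produced by a vanishing fraction of convex samples. We know of no earlier construction of this kind.

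**Borrowed ideas.** Our motor is a two-temperature engine, in the spirit of Feynman's ratchet and the Brownian gyrator [10]. As in [9], we analyze it through a coordinate that gradient flow preserves, here up to third-order terms. Chaining variables to form a long valley is the idea behind Nesterov's Chebyshev–Rosenbrock functions [11].

## 3 Problem Setup

**Assumption 1 (Individual losses).** Every $f_i$ is convex and $L$-smooth, with minimum value $0$. Outlier gradients have norm at most $G$.

**Assumption 2 (Clean losses).** Every clean loss has the form $f_i(w)=\frac\mu2\|w-m_i\|^2$. Thus $w^*$ is the mean of the $m_i$.

These imply Assumptions 1–3 of [1] whenever there are more than $k$ clean samples. Throughout, $k\ge2$, $\kappa=L/\mu$ and $p=k\epsilon$. The *expected dynamics* are the iteration $w\mapsto w-\eta\,\mathbb E[\nabla f_{i_t}(w)]$. We consider two settings, each with a length scale $D>0$.

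**Noiseless setting with outliers:** every $m_i$ equals $w^*$, and $\|w_0-w^*\|=D$.

**Noisy setting with outliers:** $\|m_i-w^*\|\le D$ for every clean sample, and $w_0=w^*$.

Fix an integer $R\ge2$, the factor by which the error is to grow. The constructions use an integer $\beta$ with
$$\beta\ge\beta_0(R),\qquad \kappa\ge\beta^{154},\tag{1}$$
where $\beta_0(R)$ is a sufficiently large constant. Call $\eta$ *admissible* if $e^{-\beta}/\mu\le\eta\le1/L$, and put
$$T^*(\eta)=\frac{\beta^{32}}{\eta^2\mu L}\,(\eta\mu)^{-\log(8000R)/\log\beta}.$$

The main example is $\beta=\lceil101\log\kappa\rceil$ with $\kappa\to\infty$. Then every $\eta\in[\kappa^{-100}/L,\,1/L]$ is admissible, and $T^*(\eta)=(\eta^2\mu L)^{-1-o(1)}$. We have not optimized the powers of $\beta$.

## 4 Understanding MKL-SGD from a Warm Start

### 4.1 What a warm start guarantees

Our first theorem follows from standard arguments and serves as the benchmark. Part (c) uses the same one-step comparison as [4].

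**Theorem 1 (Guarantees).** *In the noiseless setting, let $p\le1/2$, $\eta\le1/L$ and $\widetilde F(w_0)\le A\mu D^2/2$.*

*(a) The expected dynamics stay within distance $\sqrt{2A}\,D$ of $w^*$ forever.*

*(b) If $G\le8R\sqrt{\mu L}\,D$, then for every $T$, MKL-SGD satisfies*
$$\Pr\Big[\max_{t\le T}\|w_t-w^*\|\ge RD\Big]\le\frac{2A}{R^2}+128\,\eta^2(\mu+pL)^2\,T.$$

*(c) If $p\le1/(8\sqrt\kappa)$, then for every $t$,*
$$\mathbb E\|w_t-w^*\|^2\le(1-\eta\mu/4)^tD^2+5\epsilon^kG^2/(\mu L).$$

Part (c) needs no warm start but allows few outliers. Part (a) allows many outliers but ignores the sampling noise. We now show that the actual algorithm can fail almost as soon as the condition in (c) does.

### 4.2 Noiseless setting with outliers

**Theorem 2 (Ascent from a warm start).** *Assume (1) and let $\eta$ be admissible. There are a noiseless data set in dimension at most $\beta$ and a starting point $w_0$ with*
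$$k\epsilon\le\frac{\beta^{46}}{\sqrt\kappa},\qquad G\le8R\sqrt{\mu L}\,D,\qquad \widetilde F(w_0)\le1.01\,\frac{\mu D^2}{2},\tag{2}$$
*and a time $T\le T^*(\eta)$, such that the following holds. With probability at least $0.99$, the iterates $w_T,\dots,w_{2T}$ and all their convex combinations are at distance at least $RD$ from $w^*$.*

*The minimizers of the outliers can all be placed arbitrarily far from $w^*$.*

On this data set the expected dynamics stay within $1.5D$ of $w^*$, by Theorem 1(a). The algorithm instead raises $\widetilde F$ by a factor of order $R^2$.

**Effect of $\kappa$.** By Theorem 1(c), the outlier fraction is optimal up to a factor $O(\beta^{46})$.

**Effect of $\eta$.** Under (2) we have $\mu+pL\le2\beta^{46}\sqrt{\mu L}$. By Theorem 1(b), any such data set needs $\Omega(\beta^{-92}/(\eta^2\mu L))$ iterations to produce the ascent. Reducing the step size therefore delays the worst-case failure only quadratically.

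### 4.3 Noisy setting with outliers

In Theorem 2 the outliers depend on the step size and on the initial error. With noisy clean samples, both dependences can be removed.

**Theorem 3 (Ascent from the optimum).** *Assume (1). There is one noisy data set satisfying (2) with the following property. For every admissible $\eta$, MKL-SGD started at $w^*$ reaches distance $RD$ from $w^*$ within $T^*(\eta)$ iterations, with probability at least $0.99$.*

*The minimizers of the outliers can all be placed arbitrarily far from $w^*$.*

Here $\widetilde F(w)\ge(1-p)\frac\mu2(\|w-w^*\|-D)_+^2$. The expected dynamics never increase $\widetilde F$, so they stay within $3D$ of $w^*$.

**Corollary 1 (Quantile filtering).** *Suppose the update is chosen uniformly among the $qk$ lowest of the $k$ draws, with ties broken uniformly, $qk$ a positive integer and $q\le0.99$. Then Theorems 2 and 3 hold with $\epsilon/q$ in place of $k\epsilon$, omitting the bound on $\widetilde F$.*

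## 5 The Construction and its Rate of Ascent

The construction has three parts. A small motor converts noise into rotation. A train of growing gears converts many small turns into one large, slow turn. The last gear carries the iterate away from $w^*$. The gears keep the outlier fraction small, because the same outliers are used again on every revolution. All proofs are in the Appendix.

**Units.** Choose $L'\in[\beta^{-32}L,\beta^{-30}L]$ so that $2R\sqrt{L'/\mu}$ is an integer power of $\beta$. Divide the losses by $L'$ and multiply the step size by $L'$. From now on $\mu$ and $\eta$ denote the rescaled values, so
$$\mu\le\beta^{32}/\kappa\le\beta^{-122},\qquad\eta\le\beta^{-30},\qquad\eta\mu\ge e^{-\beta}.$$
Replacing each $f(w)$ by $a^{-2}f(aw)$ for a suitable $a$, we may assume $D=2/\sqrt\mu$. Our outliers will be $1$-smooth. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R$.

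**Parameters.** The machine is built for an admissible step $\eta_0$ and is run with an admissible $\eta\in[\eta_0/2,\eta_0]$. Set
$$B=8R,\quad K=1000B,\quad c=\beta\sqrt\mu,\quad\lambda=\eta c,\quad\vartheta=\beta^{-10}\eta/\eta_0.$$
Define the integer $I\ge9$ by $\beta^{12}\eta_0\le\beta^{-2I}<\beta^{14}\eta_0$. Gear $j$ has radius and tolerance
$$r_j=\beta^{j-I+8},\qquad h_j=\min(1,\beta^{j-I}),\qquad 0\le j\le J,$$
where $J>I$ is defined by $r_J=RD$. Then
$$\eta\le\beta^{-12}h_0^2=\beta^{-28}r_0^2,\qquad\beta^J=r_J/r_0\le(\eta\mu)^{-1/2}\le e^{\beta/2}.\tag{3}$$
The machine's variables are $x=(u,z_0,\dots,z_J)\in\mathbb C^{J+2}$, viewed as a real vector. They start at the point $x_0$ given by $u=r_0$ and $z_j=r_j$.

**The motor.** Write $z_0=r_0e^{\rho+\mathrm i\theta}$ and $u=r_0e^{\sigma+\mathrm i(\theta+\alpha)}$. The angle $\theta\in\mathbb R$ starts at $0$ and is followed continuously along the trajectory. Fix a smooth compactly supported function $V$ of $\zeta=(u,z_0)/r_0$ such that
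$$V=\tfrac12\big[(\alpha+\sigma)^2+\sigma^2+\rho^2\big]\qquad\text{when }|\alpha|,|\sigma|,|\rho|\le\tfrac12 .$$
Put $V_0(x)=r_0^2V(\zeta)$.

**The gears.** Let $P(\phi)$ equal $e^{\mathrm i\phi}$ at the multiples of $2\pi/\beta^2$ and be affine in between. Define
$$N_1=\beta^5,\qquad N_j=K^2\beta\,h_j/h_{j-1}\ \ (j\ge2),\qquad M_j=N_1\cdots N_j,\qquad M_0=1,$$
$$a_j=K\beta/N_j\le 1,\qquad\gamma_j(s)=r_jP(s/M_j).$$
The intended position of gear $j$ is $\gamma_j(\theta)$. For $j\ge1$, the closed curve $s\mapsto(a_j\gamma_{j-1}(s),\gamma_j(s))$ is affine between consecutive multiples of $2\pi M_{j-1}/\beta^2$. We call its $\beta^2N_j$ segments the *edges of level $j$*. For such an edge $e$, let
$$d_e(x)=\operatorname{dist}\big((a_jz_{j-1},z_j),\,e\big).$$
There are $O(\beta^7)$ edges in total, and $O(\beta^4)$ of them have level above $I$.

The gears up to level $I$ are too fine to be controlled directly by the selection rule, so we collect them in one non-convex function. Fix a smooth $\psi$ with $\psi(0)=0$ and $0\le\psi'\le1$, such that $\psi'=1$ on $[0,\frac12]$ and $\psi'=0$ on $[2,\infty)$. With $y=(u,z_0,\dots,z_I)$, let
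$$U(y)=V_0+\sum_{j=1}^I\ \sum_{e\text{ of level }j}h_j^2\,\psi\!\left(\frac{d_e^2}{2h_j^2}\right).$$
Each of the $O(\beta^7)$ terms has value and gradient $O(1)$, and its gradient is $O(1)$-Lipschitz. Hence $|U|\le\beta^8$ and $\nabla U$ is $\beta^8$-Lipschitz. It follows that
$$\beta^{-18}\big(\tfrac12\|y\|^2+\beta^{-8}U(y)\big)$$
is convex, $1$-smooth and coercive. Subtract its minimum, take the infimal convolution with $B\|\cdot\|$, and call the result $f_\circ$. The convolution preserves convexity, smoothness and the minimum value. It bounds the gradient by $B$, and changes nothing where the gradient norm was below $B$.

**The outliers.** Let $H_a$ be the Huber function, equal to $s^2/2$ for $|s|\le a$ and to $a|s|-a^2/2$ otherwise. The *weight* of a group of outliers is $k$ times its fraction of the data. We use four families.

| Family | Losses | Weight |
|---|---|---|
| (O1) Large gears | $H_B(d_e)$, for each edge of level above $I$ | $c$ each |
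| (O2) Motor and small gears | $f_\circ$ | $c\beta^{26}$ |
| (O3) Cancellation | $H_B(\beta^{-9}y_i-b)$, for each real coordinate $y_i$ and $\frac12\le\lvert b\rvert\le2B$ | $c\beta^{26}\,db$ |
| (O4) Noise source | $H_{1/4}(u_i-b)$, for both real coordinates $u_i$ and $\frac12\le\lvert b\rvert\le1$ | $c_h\,db$ |

Here $c_h=32c\beta^{-10}r_0^2/\eta_0\le32c\beta^{20}$. To obtain a finite data set, take $n$ very large, round the multiplicities down, and place the offsets $b$ on equally spaced grids.

All these losses are convex, $1$-smooth and $B$-Lipschitz, with minimum $0$. Their total weight is $O(c\beta^{27})$. We allow up to $2\beta$ machines on disjoint coordinates, so in all cases
$$p\le\beta^{30}\sqrt\mu\le\min\{\beta^{-31},\ \beta^{46}/\sqrt\kappa\}.\tag{4}$$

**Analysis of one machine.** Put $X_\pm=\alpha\pm\sqrt2\,\sigma$ and $E_j=z_j-\gamma_j(\theta)$. We say that the state is *in the tube* if
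$$|X_\pm|\le\beta^{-4},\qquad|\rho|\le\beta^{-8},\qquad|E_j|\le h_j/2\quad(1\le j\le J).$$
The clean samples enter only through the following condition.

**Condition 1.** Given the past, all clean draws have the same loss $\tau\in(\frac12,\frac{B^2}2)$. Their gradient in $x$ is $\mu(x-x^*)$, where $|u^*|\le2r_0$ and $|z_j^*|\le2r_j$.

Lemmas 1–3 concern one step from a state in the tube at which Condition 1 holds. Expectations are conditional on the past, and $g$ is the $x$-component of the selected gradient. The first lemma says that, after selection, (O3) cancels the quadratic term that made (O2) convex.

**Lemma 1 (Moments).** *We have*
$$\mathbb Eg=c\nabla V_0+c\sum_e\omega_e\nabla\tfrac12d_e^2+\mathcal E,\qquad\omega_e\in[0,1].$$
*For an edge of level $j$, $\omega_e\ge\frac12$ if $d_e\le h_j$, and $\omega_e=0$ if $d_e>Bh_j$. The error $\mathcal E$ is $O(c\beta^{-11}r_0)$ on $(u,z_0)$, and $O(ch_j/\beta)$ on $z_j$ for $j\ge1$.*

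*Moreover, $\|g\|=O(1)$, and every entry of $\mathbb Egg^\top-\frac{c_h}{16}\Pi_u$ is $O(c\beta^8)$, where $\Pi_u$ is the projection onto $u$.*

Next, each gear is pulled toward its intended position and reacts only weakly on the gear before it.

**Lemma 2 (Gears).** *At each level $j$, at least one edge has $d_e\le h_j$, and at most two have $d_e\le Bh_j$. Each of the latter satisfies*
$$\big|\nabla_{z_j}\tfrac12d_e^2-E_j\big|\le\frac{h_j}{250},\qquad\big|\nabla_{z_{j-1}}\tfrac12d_e^2\big|\le\begin{cases}h_{j-1}/1000,&j\ge2,\\O(\beta^{-11}r_0),&j=1.\end{cases}$$

The potential $V$ is invariant under rotation. The noise on $u$ nevertheless turns the motor in a fixed direction. To see this, we use the corrected angle
$$\Theta=\theta+\frac\alpha2+\frac{-\alpha^2+4\alpha\sigma+2\sigma^2}{16}.$$

**Lemma 3 (Motor).** *Writing $\Delta$ for the change in one step,*
$$\mathbb E\Delta X_\pm=-\lambda(2\pm\sqrt2)X_\pm+O(\lambda\beta^{-8}),\qquad\mathbb E\Delta\rho=-\lambda\rho+O(\lambda\beta^{-11}),$$
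$$\mathbb E\Delta\theta=O(\lambda\beta^{-4}),\qquad\mathbb E\Delta\Theta=\lambda\vartheta/8+O(\lambda\beta^{-11}).$$
*Each of these changes is $O(\beta^{-20})$ and has second moment $O(\lambda\beta^{-10})$. For $\rho$ the second moment is $O(\lambda\beta^{-20})$.*

Together these estimates show that the last gear turns at an almost constant rate.

**Lemma 4 (Rate of ascent).** *Let $T=\lceil16M_J/(\lambda\vartheta)\rceil$. Then $T\le K^{2J}/(\eta^2\mu)$. With probability at least $0.995$, the following holds for all $t\le2T$: if Condition 1 holds at all times before $t$, then the state at time $t$ is in the tube and*
$$|\theta_t/M_J-2t/T|\le0.1.$$

## 6 Conclusion and Future Work

For constant-step MKL-SGD, a warm start improves the worst-case tolerance $k\epsilon\asymp\kappa^{-1/2}$ by at most a factor polylogarithmic in $1/(\eta\mu)$. Just above this threshold, it protects the algorithm for about $1/(\eta^2\mu L)$ iterations. Longer guarantees need a further ingredient, such as loss separation, square-summable steps or more structure in the outliers.

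Our results are asymptotic, and their constants are far outside the range of experiments. We do not know whether the ascent can be produced by the outliers of a linear regression, or in bounded dimension. We also do not know whether it persists when $\kappa$ is fixed and $\eta\to0$.

## 7 Appendix

### 7.1 Proof of Theorem 1

This proof uses the original units. Take $w^*=0$, and let $g$ be the selected gradient at $w$.

A batch contains an outlier with probability at most $p$. Hence $\widetilde F(w)\ge\mu\|w\|^2/4$. Next, bound the smallest loss of a batch at $w+v$ by the loss of the sample selected at $w$. With $\bar L=\mu+pL$, this gives
$$\widetilde F(w+v)\le\widetilde F(w)+\langle\mathbb Eg,v\rangle+\tfrac{\bar L}2\|v\|^2.\tag{5}$$
Inequality (5) also holds in the noisy setting.

(a) Since $\eta\bar L\le2$, (5) shows that the expected dynamics never increase $\widetilde F$. The lower bound on $\widetilde F$ gives the claim.

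(b) While $\|w_t\|<RD$, we have
$$\mathbb E\|g\|^2\le\mu^2R^2D^2+pG^2\le64R^2D^2\mu\bar L.$$
By (5), each such step raises $\widetilde F$ by at most $32\eta^2\bar L^2\mu R^2D^2$ in expectation. Stop when $\|w_t\|\ge RD$ for the first time. At that point $\widetilde F\ge\mu R^2D^2/4$, and Markov's inequality gives the claim.

(c) A clean batch has probability at least $7/8$ and multiplies $\|w\|^2$ by at most $1-\eta\mu$.

In a mixed batch the selected loss is at most $\mu\|w\|^2/2$. Since $\|\nabla f_i\|^2\le2Lf_i$, we get $\|g\|\le\sqrt{\mu L}\,\|w\|$. So $\|w\|^2$ is multiplied by at most $1+3\eta\sqrt{\mu L}$.

A batch of outliers has probability $\epsilon^k$. Combining the three cases,
$$\mathbb E\|w-\eta g\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|w\|^2+\epsilon^k\big(2\eta G\|w\|+\eta^2G^2\big)\le\Big(1-\frac{\eta\mu}4\Big)\|w\|^2+\frac{4\eta\epsilon^{2k}G^2}\mu+\eta^2\epsilon^kG^2.$$
Iterate this bound, and use $\eta\le1/L$ and $16\epsilon^k\kappa\le1$. ∎

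### 7.2 Proof of Lemma 1

Let $\pi(\ell)$ be the probability that a draw with loss $\ell$ is selected against $k-1$ other draws. This function is nonincreasing. A draw with loss below $\tau$ wins if all the others are clean. A draw with loss above $\tau$ can win only if all the others are outliers. Therefore
$$\pi(\ell)=1-O(p)\quad(\ell<\tau),\qquad\pi(\ell)=O(p)\quad(\ell>\tau).\tag{6}$$
An outlier $f$ is selected with probability $\pi(f(x))$ times its weight.

The integrands in $b$ below have total variation $O(1)$, uniformly in the state. Their grid sums therefore converge uniformly to the integrals as $n\to\infty$. We take $n$ so large that the grid and rounding errors are absorbed in the stated bounds.

*Families (O3) and (O4).* For either Huber function $H$, the function $\varphi(s)=H'(s)\pi(H(s))$ is odd. Hence
$$\int_{A_1\le|b|\le A_2}\varphi(s-b)\,db=\int_{A_2-s}^{A_2+s}\varphi-\int_{A_1-s}^{A_1+s}\varphi.\tag{7}$$
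In the tube, $\|y\|\le2\beta^8$ and $|u|\le2r_0\le\frac14$.

For (O3), take $s=\beta^{-9}y_i$, so $|s|\le\frac14$. The first integral on the right of (7) involves losses above $B^2/2$ and is $O(p|s|)$. The second involves losses below $\frac12$ and equals $(1+O(p))s$. So (O3) contributes $-(1+O(p))c\beta^8y_i$ to coordinate $i$ of $\mathbb Eg$.

For (O4), take $s=u_i$. We have $\varphi=\frac14+O(p)$ on $[\frac14,\frac54]$, so the two integrals cancel up to $O(p|s|)$. The contribution is $O(pc_hr_0)$.

*Family (O2).* In the tube, $f_\circ=O(\beta^{-2})<\tau$ and $\|\nabla f_\circ\|=O(\beta^{-10})$. The contribution is $\pi(f_\circ)\,c\,(\beta^8y+\nabla U)$. Its first term cancels (O3), up to $O(pc\beta^8|y_i|)$ in coordinate $i$. For edges of level $j\le I$, set $\omega_e=\pi(f_\circ)\,\psi'(d_e^2/2h_j^2)$.

*Family (O1).* Set $\omega_e=\pi(H_B(d_e))$ if $d_e\le B$, and $\omega_e=0$ otherwise. The edges with $d_e>B$ contribute $O(pc\beta^4)$ in total, and only on $z_I,\dots,z_J$.

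By (6), the $\omega_e$ have the stated properties. The clean samples contribute $O(\mu r_j)$ on $z_j$ and $O(\mu r_0)$ on $u$. Using $p\le\beta^{-31}$ and $\mu\le c\beta^{-62}$, the errors are:

- on $(u,z_0)$, $O\big((pc\beta^{20}+\mu)r_0\big)=O(c\beta^{-11}r_0)$;
- on $z_j$ for $1\le j\le I$, $O\big((pc\beta^8+\mu)\beta^8h_j\big)=O(ch_j/\beta)$;
- on $z_j$ for $j\ge I$, where $h_j=1$, a further $O(pc\beta^4+\mu r_J)=O(c/\beta)$.

*Second moments.* Outlier gradients have norm at most $B$, and the clean gradient is $O(\sqrt\mu)$. Each gradient in (O4) is $\pm\frac14$ in a single coordinate, so this family contributes $\frac{c_h}{16}\Pi_u+O(pc_h)$. In any one entry, (O1) contributes $O(c\beta^4)$, (O2) contributes $O(c\beta^6)$, (O3) contributes $O(c\beta^8)$, and the clean samples contribute $O(\mu)$. ∎

### 7.3 Proof of Lemma 2

The map $P$ is $1$-Lipschitz. It satisfies $|P(\phi)-e^{\mathrm i\phi}|\le5\beta^{-4}$ and, almost everywhere, $|P'(\phi)-\mathrm ie^{\mathrm i\phi}|\le2\pi\beta^{-2}$. The last bound gives
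$$|P(\phi)-P(\phi')|\ge\tfrac12|\phi-\phi'|\qquad\text{for }|\phi-\phi'|\le\pi.\tag{8}$$
Let $v_j=r_j/M_j$. Then $\gamma_j$ is $v_j$-Lipschitz, and $v_j=a_jv_{j-1}/K$.

We first note that
$$a_j|z_{j-1}-\gamma_{j-1}(\theta)|\le h_j/2.\tag{9}$$
For $j\ge2$ this follows from the tube condition. For $j=1$ the left side is $K\beta^{-4}\cdot O(\beta^{-4}r_0)=O(h_1/\beta)$. By (9) and the tube condition, an edge containing the parameter $\theta$ has $d_e\le h_j$.

Now suppose $d_e\le Bh_j$. Let $s$ be the parameter of the nearest point of $e$, chosen with $|s-\theta|\le\pi M_j$. Then $|\gamma_j(s)-\gamma_j(\theta)|\le2Bh_j$, and (8) gives
$$\frac{|s-\theta|}{M_{j-1}}\le\frac{4Bh_jN_j}{r_j}\le4B\beta^{-3}<\pi\beta^{-2}.$$
At most two edges have parameters in this range.

We may now apply (8) to gear $j-1$. Together with (9), it gives $\frac12a_jv_{j-1}|s-\theta|\le2Bh_j$. Therefore
$$|\gamma_j(s)-\gamma_j(\theta)|\le v_j|s-\theta|\le4Bh_j/K=h_j/250.$$
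Since $\nabla_{z_j}\frac12d_e^2=z_j-\gamma_j(s)$, the first bound follows.

Finally, $|\nabla_{z_{j-1}}\frac12d_e^2|\le a_jBh_j$. This equals $h_{j-1}/1000$ for $j\ge2$, and $KB\beta^{-11}r_0$ for $j=1$. ∎

### 7.4 Proof of Lemma 3

Lemmas 1 and 2, together with (3), give
$$\mathbb E\Delta\zeta=-\lambda\nabla V(\zeta)+O(\lambda\beta^{-11}),\qquad\mathbb E\,\Delta\zeta\Delta\zeta^\top=2\lambda\vartheta\,\Pi_u+O(\lambda\beta^{-20}),\qquad\|\Delta\zeta\|=O(\beta^{-20}).$$
Let $Q$ be any of $X_\pm,\rho,\theta,\Theta$. Locally it is a smooth function of $\zeta$, with derivatives of orders one to three bounded by absolute constants. This gives the stated bounds on increments and second moments, since $\rho$ does not depend on $u$. Taylor's formula gives
$$\mathbb E\Delta Q=\lambda\big(\dot Q+\vartheta\,\mathrm{Lap}_uQ+O(\beta^{-11})\big).\tag{10}$$
Here $\dot Q=-\langle\nabla V,\nabla Q\rangle$ is the derivative along gradient flow, and $\mathrm{Lap}_u$ is the Laplacian in $u$.

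In our logarithmic polar coordinates, $\mathrm{Lap}_u=e^{-2\sigma}(\partial_\alpha^2+\partial_\sigma^2)$, and the flow is
$$\dot\theta=e^{-2\rho}(\alpha+\sigma),\qquad\dot\alpha=-(e^{-2\sigma}+e^{-2\rho})(\alpha+\sigma),$$
$$\dot\sigma=-e^{-2\sigma}(\alpha+2\sigma),\qquad\dot\rho=-e^{-2\rho}\rho.$$
In the tube, $|\alpha|,|\sigma|\le\beta^{-4}$ and $|\rho|\le\beta^{-8}$. So
$$\dot X_\pm=-(2\pm\sqrt2)X_\pm+O(\beta^{-8}),\qquad\dot\rho=-\rho+O(\beta^{-16}),\qquad\dot\theta=O(\beta^{-4}).$$
With (10), this proves the first three drift estimates.

For $\Theta$, we have
$$\dot\theta+\dot\alpha/2=\tfrac12(e^{-2\rho}-e^{-2\sigma})(\alpha+\sigma)=\sigma(\alpha+\sigma)+O(\beta^{-12}).$$
The quadratic part of $\Theta$ has derivative
$$\frac{2\sigma-\alpha}8\,\dot\alpha+\frac{\alpha+\sigma}4\,\dot\sigma=-\sigma(\alpha+\sigma)+O(\beta^{-12}).$$
Hence $\dot\Theta=O(\beta^{-12})$. On the other hand, $\mathrm{Lap}_u\Theta=e^{-2\sigma}/8$. Substituting into (10) finishes the proof. ∎

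### 7.5 Proof of Lemma 4

*The time bound.* By (3), $r_1h_1=\beta^{10}h_0^2\ge\beta^{22}\eta$. Thus
$$M_J=\beta^5K^{2(J-1)}\frac{r_J}{r_1h_1}\le\frac{K^{2J}\beta^{-17}r_J}\eta.$$
Since $r_J=2R/\sqrt\mu$ and $\lambda\vartheta\ge\frac12\beta^{-9}\eta\sqrt\mu$, we obtain $T\le K^{2J}/(\eta^2\mu)$. In particular, $T=e^{O(\beta)}$.

*A deterministic fact.* Let $W=\lceil2/\lambda\rceil$, so that $W\lambda\le3$. A *window* is a set of at most $W$ consecutive times. Suppose that
$$Y_0=0,\qquad Y_{t+1}=(1-\lambda_t)Y_t+\xi_t,\qquad\lambda/2\le\lambda_t\le4\lambda,\tag{11}$$
and that the sum of the $\xi_t$ over every window has norm at most $\delta$. We claim that $|Y_t|\le3\delta$ for all $t$.

To see this, unroll (11) over a window. The coefficients of the $\xi_t$ are nonnegative and increase to $1$. Their contribution is therefore a convex combination of tail sums, and has norm at most $\delta$. Over a full window, the initial value is multiplied by at most $e^{-1}<\frac12$. So $|Y_t|\le2\delta$ at multiples of $W$, and $|Y_t|\le3\delta$ in between.

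*The good event.* Let $t_1$ be the first time at which the state is outside the tube or Condition 1 fails. Assign a tolerance $h$ to each of the following quantities:

- $h=\beta^{-4}$ for $X_\pm$ and $\theta$;
- $h=\beta^{-8}$ for $\rho$;
- $h=h_j$ for each real coordinate of $z_j$, $j\ge1$.

For each such quantity $Q$, consider the martingale differences $\Delta Q-\mathbb E\Delta Q$, set to zero from time $t_1$ on. They are $O(h/\beta^2)$ and have conditional variance $O(\lambda h^2/\beta^2)$. For the motor variables this follows from Lemma 3. For $z_j$ it follows from Lemma 1 and (3), since $\eta^2c\beta^8\le\lambda\beta^{-4}h_0^2$.

Freedman's inequality [12] applies to martingale differences bounded by $b$ whose conditional variances sum to at most $v$. It says that their sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2ab))$.

Hence each window sum exceeds $h/100$ in absolute value with probability $e^{-\Omega(\beta^2)}$. There are $e^{O(\beta)}$ pairs of a quantity and a window up to time $2T$. So with probability $1-e^{-\Omega(\beta^2)}$, none of them does.

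Let $Z_t$ be the martingale formed in the same way from $\Theta$. Lemma 3 gives $\mathbb EZ_{2T}^2=O(T\lambda\vartheta)=O(M_J)$. By Doob's inequality, $\max_{t\le2T}|Z_t|\le M_J/\beta$ except with probability $O(\beta^2/M_J)=O(\beta^{-3})$.

Both events hold with probability at least $0.995$. We assume them, and consider times up to $\min(t_1,2T)$.

*The motor stays in the tube.* By Lemma 3, each of $X_\pm$ and $\rho$ satisfies (11) with window sums at most $h/10$. Each therefore stays below $0.3h$ in absolute value. Also, $\theta$ changes by $O(\beta^{-4})$ over any window.

*The gears stay in the tube.* By Lemmas 1 and 2, for $j\ge1$ the $z_j$-component of $\mathbb Eg$ is $c(\Omega_jE_j+\varepsilon_j)$. Here $\Omega_j\in[\frac12,2]$ is the sum of the $\omega_e$ at level $j$, and
$$|\varepsilon_j|\le\frac{2h_j}{250}+\frac{2h_j}{1000}+O(h_j/\beta)\le\frac{h_j}{50}.$$
So $E_j$ satisfies (11) with $\lambda_t=\lambda\Omega_j$. Each window sum has three parts:

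- the terms $\lambda\varepsilon_j$ contribute at most $3h_j/50$;
- the martingale differences contribute at most $\sqrt2\,h_j/100$;
- the change in $\gamma_j(\theta)$ is $O(v_j\beta^{-4})=O(h_j/\beta)$, because $v_j\le v_1=\beta^3h_1$.

The total is at most $h_j/10$, so $|E_j|\le0.3h_j$.

Thus the state is in the tube at all times up to and including $\min(t_1,2T)$. If $t_1\le2T$, it must be Condition 1 that fails at $t_1$. The times $t$ in the statement therefore satisfy $t\le t_1$.

*The angle.* For such $t$, Lemma 3 gives
$$\Theta_t=(1+O(1/\beta))\,t\lambda\vartheta/8+Z_t=M_J\big(2t/T+O(1/\beta)\big).$$
Since $|\Theta_t-\theta_t|\le1$ and $M_J\ge\beta^5$, the claim follows. ∎

### 7.6 Proofs of Theorems 2 and 3

*The bounds in (2).* The bound on $k\epsilon$ is (4). Outlier gradients will have norm at most $2B=8R\sqrt\mu\,D$, which gives the bound on $G$ because $L'\le L$. At $w_0$, each clean loss equals $\mu D^2/2=2$, and each outlier loss is $O(r_J)$. Hence
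$$\widetilde F(w_0)\le2+O(p^2r_J)=2+O(\beta^{60}\sqrt\mu)=2+O(1/\beta).$$

*The time.* By (3), $K^{2J}\le(\eta\mu)^{-\log K/\log\beta}$. Rescaling leaves $\eta\mu$ unchanged. The rescaled $\eta^2\mu$ equals $\eta^2\mu L'\ge\beta^{-32}\eta^2\mu L$ in the original units. So the time $T$ of Lemma 4 is at most $T^*(\eta)$.

*Noiseless setting.* Use one machine, with $\eta_0=\eta$ and $w_0=x_0$. Let $w^*$ agree with $x_0$, except that $z_J^*=r_J+D$.

In the tube, $D-1\le\|x-w^*\|\le3RD$, so $1\le\tau\le18R^2$. Condition 1 thus holds whenever the state is in the tube. By induction on $t$, the conclusion of Lemma 4 holds for all $t\le2T$.

For $T\le t\le2T$, we have $\theta_t/M_J\in[1.9,4.1]$. On this interval $\operatorname{Re}P\le-\frac14$, so $\operatorname{Re}z_J\le0$. This half-space is convex and lies at distance at least $r_J=RD$ from $w^*$.

*Noisy setting.* Cover the admissible step sizes by at most $2\beta$ intervals $[\eta_0/2,\eta_0]$ with $\eta_0$ admissible. Build one machine for each interval, on its own coordinates.

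Take an even number of clean samples and group them in pairs. Give each pair a new coordinate axis. The two centers $m_i$ of a pair equal the starting point in every machine, $\pm D$ on their own axis, and $0$ on the other new axes. Their mean $w^*$ has every machine at its starting point.

Fix an admissible $\eta$, and consider the machine whose interval contains it. Couple the algorithm with the process in which every clean draw uses a previously unused axis. The two agree up to time $2T$, except with probability $O(k^2T^2/n)$. For large $n$ this is below $0.005$, uniformly over admissible $\eta$.

In the coupled process, every clean draw has loss
$$\tau=\tfrac\mu2\big(\|w_t-w^*\|^2+D^2\big).$$
As long as $\|w_t-w^*\|<RD$, this lies in $[2,2R^2+2]$. Condition 1 then holds, whatever the other machines do. On the event of Lemma 4, either the error reaches $RD$ before time $T$, or $\operatorname{Re}z_J\le0$ at time $T$. In the second case the error is at least $z_J^*=r_J=RD$.

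*Moving the minimizers away.* In either setting, add one coordinate $\chi$ that starts at $0$ and equals $0$ in every clean center. Given any $S>0$, add $\delta H_B(\chi-S)$ to every outlier, where $0<\delta\le1$. The outliers remain convex and $1$-smooth with minimum $0$, and their gradients have norm at most $2B$. All their minimizers are now at distance at least $S$ from $w^*$.

For $t\le2T$ we have $|\chi_t|\le2T\eta\delta B$. Choose $\delta$ so small that, for all the step sizes considered, $|\chi_t|\le1$ and the added term stays below $\frac12$. The added term is the same for all outliers, so for the selection it only lowers $\tau$ by less than $\frac12$. The ranges of $\tau$ above leave room for these changes, and both arguments go through.

Finally, the noiseless dimension is $2J+5$, which is at most $\beta$ by (3). ∎

### 7.7 Proof of Corollary 1

Put $p=\epsilon/q$, and define the weight of a group of outliers as its fraction of the data divided by $q$. Let $\pi(\ell)$ be the probability that a draw with loss $\ell$ is among the $qk$ lowest. An outlier is again selected with probability $\pi$ times its weight, and $\pi$ is nonincreasing.

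A draw with loss below $\tau$ is rejected only if at least $qk$ other draws are outliers. By Markov's inequality, this has probability at most $p$. A draw with loss above $\tau$ is accepted only if at least $(1-q)k$ other draws are outliers. This has probability at most $\epsilon/(1-q)\le100p$.

So (6) holds, and the analysis of the iterates uses no other property of the selection rule. ∎
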